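\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\im}{Im}

\title{Adversarial Targeting Reduces to the Linear Case for Analytic Networks\\ of Bounded Depth, Norm and Attack Radius}
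\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack on a classifier with many classes must decide which classes to aim for. The MALT method decides by linearizing the network. We show that the decision can be made provably, with no linearity assumption. We consider networks with bounded depth, bounded spectral norms, and activations that are analytic with bounded derivative in a strip (such as tanh, SiLU and GELU), under convex perturbation sets of bounded Euclidean radius. For \emph{every} such set, estimating the best achievable margin of all $k$ classes to additive error $\epsilon$ reduces to the same task for one linear predictor. For each fixed $\ell_p$ norm, including $\ell_\infty$, it follows that $\mathrm{poly}(1/\epsilon)\log k$ non-adaptive forward passes suffice, whatever the input dimension and the width. With $\mathrm{poly}(1/\epsilon)$ additional backward passes we find an attack within $\epsilon$ of the global optimum. Passes are counted in exact arithmetic, the polynomials depend on the bounds above, and the remaining computation is exponential in $\mathrm{poly}(1/\epsilon)$. The factor $\log k$ is necessary. With ReLU, or even a $C^\infty$ smoothing of it, the task requires $e^{\Omega(\sqrt d)}$ passes in dimension $d$.
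\end{abstract}

\section{Introduction}

A targeted attack costs many passes through a network, so robustness evaluations try only a few of the possible target classes. AutoAttack \citep{croce2020} takes the classes with the largest logits. \citet{malt} proposed a better rule, MALT, which divides each logit gap by the norm of its gradient. For a linear predictor this ratio is the exact distance to the corresponding boundary. They support its use on neural networks by experiments, and by an almost linearity theorem for two-layer networks in directions orthogonal to the data.

Their work leaves two questions open: what can be proved for deeper networks, and whether information beyond the gradient gives a better targeting method. Both lead to a more basic question. The ideal score for a class is the \emph{optimal} value of an attack on it, which is the maximum of a non-concave function of $d$ variables. How many passes does it take to compute this score for all $k$ classes? One might expect at least one attack for each class. Even MALT spends a backward pass on every class that it scores.

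In this paper we show that far fewer passes suffice. We consider networks of bounded depth and bounded spectral norms, whose activations are analytic with bounded derivative in a strip, and perturbations in a convex set $K$ of bounded Euclidean radius. The weights are otherwise arbitrary, and the network may be far from linear on $K$. Our main result, Theorem~\ref{thm:main}, is a reduction:
\[
\begin{array}{c}\text{passes to score all $k$ classes}\\ \text{of the network to error $\epsilon$}\end{array}
\ \le\ \epsilon^{-C}\log k\cdot\left(1+\begin{array}{c}\text{passes to score one}\\ \text{linear predictor to error $\epsilon^{C}$}\end{array}\right).
\]
Both sides count non-adaptive forward passes in exact arithmetic. The constant $C$ depends on the bounds above, but not on the dimension, the width or the shape of $K$. In this setting, the linear case thus governs the cost of targeting even when linearization gives the wrong answer.

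For $\ell_p$ balls and for boxes, the linear cost is independent of the dimension. So at fixed accuracy, $O(\log k)$ evaluations of the logits near the input determine how far an adversary can push every class. No adversarial example is found in the process, and finding one by forward passes alone can require $\Omega(d)$ of them. Once the target is chosen, a constant number of backward passes yields an attack that is $\epsilon$-optimal over all classes and all of $K$. We also prove that $\log k$ is the right dependence on $k$, and that analyticity cannot be weakened to infinite differentiability. These are results about the number of passes. The constants are large, the computation outside the network is exponential in $\mathrm{poly}(1/\epsilon)$, and we do not propose the method as a practical attack.

\section{Related Works}

\textbf{Linearity and targeting methods \quad}
The linearity hypothesis goes back to \citet{goodfellow}. \citet{bubeck} proved it for random two-layer networks, and gradient attacks on deeper random networks were analyzed by \citet{bartlett} and \citet{montanari}. DeepFool \citep{deepfool} and MALT choose targets by linearization, and \citet{tariolle} study target selection for black-box attacks experimentally. Our guarantee needs no randomness in the weights and no assumption on the data, and it compares with the global optimum.

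\textbf{Measuring robustness \quad}
Computing minimal perturbations of ReLU networks is NP-hard, even approximately \citep{weng}. \citet{dvijotham} give a priori approximation guarantees for smooth networks with one hidden layer, using the weights. \citet{mohapatra} estimate gradient norms of Gaussian-smoothed classifiers in order to improve their certificates. We estimate the optimal attack value of the network itself, from both sides, without seeing its weights.

\textbf{Estimating an optimum without finding it \quad}
The maximum of a quadratic form on the sphere can be estimated to $\epsilon$ times its Frobenius norm from $O(\epsilon^{-4})$ linear measurements \citep{swartworth}. The optimum of a dense constraint satisfaction problem can be estimated from a constant-size sample \citep{alon}, and optimal sample sizes were found recently \citep{bender,bei}. These results are specific to the sphere or to product domains.

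Our closest technical predecessor is \citet{dmn}, who test correlation with low-dimensional functions in Gaussian space. We borrow their strategy of working implicitly in the span of a few random gradients, through an estimated Gram matrix. Their problem is rotation invariant. We add a step that recovers the projection of an arbitrary convex set onto this hidden span, and we show that the strategy applies to a deep network at a worst-case input. The tensor bound behind the latter extends an idea that \citet{vardi} used for one hidden layer and for deep networks with power activations. Analytic continuation by a conformal map is classical; see \citet{barvinok} for its algorithmic use.

\section{SALT -- Sketch-And-Lift Targeting}\label{sec:method}

Let $N:\reals^d\to\reals^k$, $k\ge2$, assign the input $\bx_0$ to class $c$. A \emph{threat set} is a non-empty compact convex set $K\subset\reals^d$. The \emph{optimal margin} of a class $i\ne c$ is
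\[
m_i:=\max_{\bv\in K}\ \big(N_i(\bx_0+\bv)-N_c(\bx_0+\bv)\big).
\]
Up to ties, an adversarial perturbation exists in $K$ if and only if some $m_i$ is positive. Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm{\cdot}_F$ is the Frobenius norm of a matrix or tensor.

Linearization can order the classes badly. Take $\bx_0=0$, let $K$ be the Euclidean unit ball, and set $N_i(\bx)=\tanh(x_i)-0.8$ for $i\le k-2$, $N_{k-1}(\bx)=x_{k-1}-0.9$ and $N_k=0$. Since $\tanh(1)<0.8$, only class $k-1$ can be reached. Both the logits and MALT rank it last. Nevertheless, linear predictors are the right starting point.

\subsection{Motivation -- The cost of scoring a linear predictor}

For the predictor $\bx\mapsto\inner{\bu,\bx}$, the best attack changes the output by $s_K(\bu):=\max_{\bv\in K}\inner{\bu,\bv}$. Let $q(K,\gamma)$ be the least $q$ for which there is a randomized algorithm of the following form. It draws $S\in\reals^{d\times q}$, observes $S^\top\bu$, and outputs a number. For every $\norm{\bu}\le1$, this number must be within $\gamma$ of $s_K(\bu)$ with probability at least $0.9$. Clearly $q(K,\gamma)\le d$, and we may assume that $S$ has orthonormal columns.

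Standard sketching ideas show that the usual threat sets are cheap.

\begin{lemma}\label{lem:linear}
Let $K$ lie in the Euclidean unit ball, and let $\gamma\in(0,\frac12]$. If $K$ is an axis-parallel box, then $q(K,\gamma)=O(\gamma^{-2})$. If $K$ is an $\ell_p$ ball around the origin, $1\le p\le\infty$, then $q(K,\gamma)\le\gamma^{-C_p}$, where $C_p$ depends only on $p$.
\end{lemma}

Boxes include an $\ell_\infty$ ball intersected with the valid pixel range. The proofs for this section are in Appendix~\ref{app:method}.

\subsection{Targeting method}

We first describe the method for a polynomial
\begin{equation}\label{eq:poly}
P(\bv)=\sum_{j=1}^D T_j(\bv,\dots,\bv),\qquad \sum_{j=1}^D\norm{T_j}_F\le1,
\end{equation}
where $T_j$ is a symmetric $j$-linear form on $\reals^d$. A \emph{probe} specifies vectors $\bz_1,\dots,\bz_j$ and a positive tolerance. Its answer is a fixed function of the request, and equals $T_j(\bz_1,\dots,\bz_j)$ up to that tolerance. Section~\ref{sec:networks} will replace a network by such a polynomial, and a probe by $2^j$ forward passes.

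For independent $\bz_2,\dots,\bz_D\sim\Ncal(0,I_d)$, define the random vector
\begin{equation}\label{eq:h}
\bh:=\sum_{j=1}^D T_j(\,\cdot\,,\bz_2,\dots,\bz_j)\in\reals^d,
\end{equation}
and let $H=n^{-1/2}[\bh_1,\dots,\bh_n]$ hold $n$ independent copies. We will see that on the unit ball, $P(\bv)$ is nearly determined by $H^\top\bv$, for an $n$ that does not depend on $d$. We cannot afford to learn $H$. However, $nD$ probes give $H^\top\bz$ for any $\bz$ that we choose.

The remaining obstacle is the set $Y=H^\top K$ of feasible values of $H^\top\bv$. It depends on how $K$ is positioned relative to directions that we never see. Here the linear case enters, through the identity
\[
\max_{\by\in Y}\inner{\theta,\by}=s_K(H\theta).
\]
The right side is the score of a linear predictor. Moreover, the small matrix $S^\top H$ contains the observations for all of these predictors at once. Algorithm~\ref{alg:salt} uses it to reconstruct $Y$, and then optimizes in $\reals^n$. The sample sizes are given in Appendix~\ref{app:poly}.

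\begin{algorithm}[tbh!]
\caption{SALT for one polynomial}\label{alg:salt}
\begin{algorithmic}
\STATE \textbf{Input:} Probe access to $P$, a threat set $K$ in the unit ball, accuracy $\epsilon$. Set $\rho=\epsilon/(40\cdot4^D)$.
\STATE \textbf{Step 1.} Draw the Gaussian vectors that define $H$.
\STATE \textbf{Step 2.} Estimate $H^\top H$ by a sample covariance $\hat G$, and set $B=(\hat G+\rho^2I)^{-1}$.
\STATE \textbf{Step 3.} Estimate $s_K(H\theta)$ for all $\theta$ in a net of the sphere, by the method for linear predictors. Use the estimates to build a finite approximation $\hat Y$ of $H^\top K$.
\STATE \textbf{Step 4.} For each $\by\in\hat Y$, compute an estimate $\hat P(\by)$ of $P(HB\by)$.
\STATE \textbf{Return} $\hat m=\max_{\by\in\hat Y}\hat P(\by)$ and a maximizer $\by^*$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:poly}
Let $K$ be a threat set in the Euclidean unit ball, $\epsilon\in(0,1)$, $D\geq 1$ and $\rho=\epsilon/(40\cdot4^D)$. Algorithm~\ref{alg:salt} makes at most $\rho^{-C_0}\big(1+q(K,\rho^3/4)\big)$ probes, where $C_0$ is an absolute constant. Their arguments and tolerances do not depend on $P$. For every $P$ as in Eq.~(\ref{eq:poly}), with probability at least $0.9$ the following hold:
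\begin{enumerate}
\item $|\hat m-\max_KP|\le\epsilon$.
\item Some $\bv\in K$ satisfies $\norm{H^\top\bv-\by^*}\le7\rho^3$, and every $\bv\in K$ with $\norm{H^\top\bv-\by^*}\le10\rho^3$ satisfies $P(\bv)\ge\max_KP-\epsilon$.
\end{enumerate}
\end{theorem}

Two features matter below. The overhead is only singly exponential in $D$, so degree $O(\log(1/\epsilon))$ costs a polynomial in $1/\epsilon$. Also, the probes do not depend on $P$, so all the classes can share them.

\section{Optimal Targeting in Deep Neural Networks}\label{sec:networks}

The proofs for this section are in Appendix~\ref{app:networks}.

\textbf{Model.} Fix $L\in\mathbb N$, $\beta,\lambda\ge1$ and $\eta>0$. An \emph{admissible network} has the form
\[
N(\bx)=W_L\,\sigma_{L-1}\big(\cdots\sigma_1(W_1\bx+\bb_1)\cdots\big)+\bb_L,\qquad \norm{W_l}\le\beta\ \text{ for all } l.
\]
Each $\sigma_l$ acts coordinatewise. Each neuron may have its own activation $\sigma:\reals\to\reals$, which must extend holomorphically to the strip $|\im z|<\eta$ and satisfy $|\sigma'|\le\lambda$ there. With $\eta=1$ and a suitable constant $\lambda$, this covers the identity, tanh, sigmoid, softplus, SiLU and GELU. Widths and biases are arbitrary. Convolutions are special weight matrices, and skip connections can be implemented by identity neurons.

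\textbf{Perturbations.} The input $\bx_0$ is arbitrary. The threat set $K$ lies in the Euclidean ball of a fixed radius $R\ge1$ around the origin.

\textbf{Access.} A forward pass returns $N(\bx)$ at a chosen $\bx\in\reals^d$. A backward pass returns the gradient at $\bx$ of a chosen linear combination of the logits. Arithmetic is exact. The algorithm knows $K$ and the bounds $L,\beta,\lambda,\eta,R$, and nothing else about the network. Below, $C$ denotes constants that depend only on these five bounds.

Fix a class $i\neq c$, and write $f(\bv)=N_i(\bx_0+\bv)-N_c(\bx_0+\bv)$ and $U_j=\nabla^jf(0)/j!$. The structure of the network enters only through the next lemma.

\begin{lemma}\label{lem:tensors}
Let $N$ be admissible, $\Lambda=(\beta\lambda)^L$ and $\kappa=L\Lambda/\eta$. Then:
\begin{enumerate}
\item $f$ extends to a holomorphic $2\Lambda$-Lipschitz function on $\{\bv\in\mathbb C^d:\norm{\im\bv}<\eta/\Lambda\}$.
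\item $\norm{U_j}_F\le2\Lambda\kappa^{j-1}$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

The second item does not follow from analyticity: the function $\norm{\bv}^2$ has $\norm{U_2}_F=\sqrt d$. It holds because activations act on each coordinate separately.

The Taylor series of $f$ may diverge on $K$. Reweighting its terms repairs this.

\begin{lemma}\label{lem:approx}
For $\epsilon\in(0,\frac12)$ there are $D\le C\log(1/\epsilon)$ and $a_1,\dots,a_D\in[0,1]$ such that, for every admissible network and every real $\norm{\bv}\le1$,
\[
\Big|f(\bv)-f(0)-\sum_{j=1}^Da_jU_j(\bv,\dots,\bv)\Big|\le\epsilon .
\]
\end{lemma}

Together with Theorem~\ref{thm:poly}, the two lemmas give our main result.

\begin{theorem}\label{thm:main}
Let $K$ be a threat set in the Euclidean ball of radius $R$, and let $\epsilon,\delta\in(0,\frac12)$. There is a randomized algorithm that makes at most
\begin{equation}\label{eq:cost}
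\epsilon^{-C}\,\big(1+q(K,\epsilon^C)\big)\,\log(k/\delta)
\end{equation}
non-adaptive forward passes and has the following guarantee. For every admissible network and every $\bx_0$, with probability at least $1-\delta$ it outputs numbers $\hat m_i$ with $|\hat m_i-m_i|\le\epsilon$ for all $i\ne c$.

Suppose in addition that the activations are entire, with $|\sigma'|\le\lambda(t)$ on $|\im z|<t$ for every $t>0$, as is the case for GELU. Then the bound improves to $C'\epsilon^{-C_1}\big(1+q(K,\epsilon^{C_1}/C')\big)\log(k/\delta)$, where $C_1$ is an absolute constant and $C'$ depends on $L,\beta,R$ and the known function $\lambda(\cdot)$.
\end{theorem}

Conversely, linear predictors with $\norm{\bu}\le1$ are admissible, so for $\delta\le0.1$ any such algorithm needs $q(K,\epsilon)$ passes. Hence a family of threat sets of bounded radius has dimension-free non-adaptive cost for admissible networks, at every accuracy, \emph{if and only if} it does for linear predictors.

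Backward passes turn the best score into an attack.

\begin{theorem}\label{thm:attack}
In the setting of Theorem~\ref{thm:main}, there is an algorithm that makes a number of forward passes as in Eq.~(\ref{eq:cost}) and at most $\epsilon^{-C}\log(1/\delta)$ backward passes, and with probability at least $1-\delta$ returns $\bv\in K$ with
\[
\max_{i\ne c}\big(N_i(\bx_0+\bv)-N_c(\bx_0+\bv)\big)\ \ge\ \max_{i\ne c}m_i-\epsilon .
\]
\end{theorem}

For the standard threat sets the dimension disappears. We can also estimate the distances that the MALT score is meant to approximate.

\begin{corollary}\label{cor:lp}
Let $K$ be an axis-parallel box or an $\ell_p$ ball around the origin, contained in the Euclidean ball of radius $R$. Then Theorems~\ref{thm:main} and~\ref{thm:attack} hold with $\epsilon^{-C}\log(k/\delta)$ forward passes, where $C$ may also depend on $p$. If $K$ is the $\ell_p$ ball of radius $r$, let
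\[
r_i(\tau):=\min\Big\{r,\ \inf\{\norm{\bv}_p: N_i(\bx_0+\bv)-N_c(\bx_0+\bv)\ge\tau\}\Big\}.
\]
Then $\epsilon^{-C}\log(k/\delta)$ non-adaptive forward passes give, with probability at least $1-\delta$, numbers $\hat r_i$ with $r_i(-\epsilon)\le\hat r_i\le r_i(\epsilon)$ for all $i\ne c$.
\end{corollary}

\begin{remark}[On the assumptions]
Bounded Euclidean radius means an $\ell_\infty$ budget of $O(1/\sqrt d)$. This is the scale of adversarial perturbations when margins and gradient norms are of constant order and gradients are spread over the coordinates. It is not the whole mesoscopic range $R=o(\sqrt d)$ of \citet{malt}, and our general exponent $C$ grows rapidly with $\Lambda$ and $R$. The method uses small finite differences around $\bx_0$, so it needs precise logits, and its query points need not lie in $\bx_0+K$. It also searches nets of size $\exp(\mathrm{poly}(1/\epsilon))$ for each class. Attention and layer normalization are not covered.
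\end{remark}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold for adaptive randomized algorithms that succeed with probability at least $0.9$ on every instance. They are proved in Appendix~\ref{app:lower}. The first shows that the factor $\log k$ in Theorem~\ref{thm:main} and the backward passes in Theorem~\ref{thm:attack} are both needed.

\begin{theorem}\label{thm:lowerlinear}
Let $K$ be the Euclidean unit ball, and consider linear classifiers of spectral norm at most $3$.
\begin{enumerate}
\item Let $k\ge4$ and $\epsilon\le\frac14$, and let $d$ be large enough in terms of $k$ and $\epsilon$. Estimating all $m_i$ to error $\epsilon$ by forward passes requires $\Omega(\epsilon^{-2}\log k)$ of them.
\item For $k=2$, finding a $\frac14$-optimal attack by forward passes requires $\Omega(d)$ of them.
\end{enumerate}
\end{theorem}

The second shows that smoothness cannot replace analyticity. It holds even when backward passes are allowed and queries may be made anywhere in $\reals^d$.

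\begin{theorem}\label{thm:lowersmooth}
Let $\sigma$ be the ReLU, or a convex $C^\infty$ function that equals the ReLU outside $[-1,1]$. Let $K$ be the Euclidean unit ball or the $\ell_\infty$ ball of radius $1/\sqrt d$. There is a constant $\beta=\beta(\sigma)$ such that, for networks with activation $\sigma$, depth $L=3$, two classes and spectral norms at most $\beta$, estimating the optimal margin to error $\frac12$ requires $\Omega(e^{\sqrt d/2})$ forward and backward passes in total.
\end{theorem}

\section{Conclusions}

For analytic networks of bounded depth and norm, under convex perturbations of bounded Euclidean radius, we showed that choosing a near-optimal target does not require almost linearity. Up to a polynomial in $1/\epsilon$, a change of accuracy and a factor $\log k$, it takes as many non-adaptive forward passes as scoring one linear predictor. For $\ell_p$ threats this number is independent of the dimension.

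Several questions remain. We do not know the optimal dependence on $\epsilon$, or how the cost must grow with the radius. It would be useful to extend Lemma~\ref{lem:tensors} to attention and normalization layers. Finally, our method at degree $D=2$ is a second-order targeting rule whose queries are shared by all classes. Whether it helps on real robust models is an empirical question that we have not examined.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2003)]{alon} N.~Alon, W.~Fernandez de la Vega, R.~Kannan and M.~Karpinski. Random sampling and approximation of MAX-CSPs. \emph{JCSS}, 2003.
\bibitem[Bartlett et~al.(2021)]{bartlett} P.~Bartlett, S.~Bubeck and Y.~Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.
\bibitem[Barvinok(2016)]{barvinok} A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
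\bibitem[Bei and Wu(2026)]{bei} X.~Bei and W.~Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.
\bibitem[Bender and Krauthgamer(2026)]{bender} I.~Bender and R.~Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205.
\bibitem[Bubeck et~al.(2021)]{bubeck} S.~Bubeck, Y.~Cherapanamjeri, G.~Gidel and R.~Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. \emph{NeurIPS}, 2021.
\bibitem[Charikar et~al.(2002)]{charikar} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem[Croce and Hein(2020)]{croce2020} F.~Croce and M.~Hein. Reliable evaluation of adversarial robustness with an ensemble of diverse parameter-free attacks. \emph{ICML}, 2020.
\bibitem[De et~al.(2021)]{dmn} A.~De, E.~Mossel and J.~Neeman. Robust testing of low-dimensional functions. \emph{STOC}, 2021. arXiv:2004.11642.
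\bibitem[Dvijotham et~al.(2018)]{dvijotham} K.~Dvijotham, R.~Stanforth, S.~Gowal, T.~Mann and P.~Kohli. A dual approach to scalable verification of deep networks. arXiv:1803.06567.
\bibitem[Goodfellow et~al.(2015)]{goodfellow} I.~Goodfellow, J.~Shlens and C.~Szegedy. Explaining and harnessing adversarial examples. \emph{ICLR}, 2015.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Melamed et~al.(2024)]{malt} O.~Melamed, G.~Yehudai and A.~Shamir. MALT powers up adversarial attacks. arXiv:2407.02240.
\bibitem[Mohapatra et~al.(2020)]{mohapatra} J.~Mohapatra, C.-Y.~Ko, T.-W.~Weng, P.-Y.~Chen, S.~Liu and L.~Daniel. Higher-order certification for randomized smoothing. arXiv:2010.06651.
\bibitem[Montanari and Wu(2022)]{montanari} A.~Montanari and Y.~Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209.
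\bibitem[Moosavi-Dezfooli et~al.(2016)]{deepfool} S.-M.~Moosavi-Dezfooli, A.~Fawzi and P.~Frossard. DeepFool: a simple and accurate method to fool deep neural networks. \emph{CVPR}, 2016.
\bibitem[Swartworth and Woodruff(2023)]{swartworth} W.~Swartworth and D.~Woodruff. Optimal eigenvalue approximation via sketching. arXiv:2304.09281.
\bibitem[Tariolle and Yger(2026)]{tariolle} F.~Tariolle and F.~Yger. Opportunistic target selection: early directional commitment for query-efficient black-box adversarial attacks. arXiv:2605.25663.
\bibitem[Vardi et~al.(2022)]{vardi} G.~Vardi, O.~Shamir and N.~Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
\bibitem[Weng et~al.(2018)]{weng} T.-W.~Weng, H.~Zhang, H.~Chen, Z.~Song, C.-J.~Hsieh, D.~Boning, I.~Dhillon and L.~Daniel. Towards fast computation of certified robustness for ReLU networks. arXiv:1804.09699.
\end{thebibliography}

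\appendix

\section{Proofs from Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
\emph{Boxes.} Let the box have center $\bb$ and vector of half-widths $\bw$, so $\norm{\bw}\le1$. Then $s_K(\bu)=\inner{\bb,\bu}+\sum_iw_i|u_i|$. One query gives the first term. If $\bw\ne0$, draw a coordinate $i$ with probability $w_i^2/\norm{\bw}^2$ and query it. The variable $\norm{\bw}^2|u_i|/w_i$ has mean $\sum_iw_i|u_i|$ and second moment at most $1$. By Chebyshev's inequality, $\lceil10/\gamma^2\rceil$ samples suffice. This also covers $p=\infty$.

For the other cases, by scaling we may take the largest $\ell_p$ ball inside the unit ball. Let $p'$ be the dual exponent.

\emph{The case $p=2$.} For a $d\times q$ standard Gaussian matrix $S$, the estimate $\norm{S^\top\bu}/\sqrt q$ of $\norm{\bu}$ has mean squared error at most $2/q$.

\emph{The case $2<p<\infty$.} Here $s_K(\bu)=(\E X^{p'})^{1/p'}$, where $X=\sqrt d\,|u_i|$ for a uniform coordinate $i$. We have $\E X^2\le1$ and $p'<2$. So replacing $X$ by $\min(X,b)$ changes this value by at most $b^{1-2/p'}$. Choose $b$ to make this $\gamma/2$. By Chebyshev's inequality, $\lceil10(2b/\gamma)^{2p'}\rceil$ samples estimate $\E\min(X,b)^{p'}$ to error $(\gamma/2)^{p'}$, and hence its $p'$-th root to error $\gamma/2$.

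\emph{The case $1\le p<2$.} Here $s_K(\bu)=\norm{\bu}_{p'}$ with $p'>2$. We use the sketch of \citet{charikar}. For $\tau\in(0,1)$, hash the coordinates independently into $q=\lceil100\tau^{-4}\rceil$ buckets, sum each bucket with random signs, and output the $\ell_{p'}$ norm of the sums. At most $\tau^{-2}$ coordinates exceed $\tau$ in absolute value, and with probability at least $0.99$ no two of them collide. Let $\bu'$ consist of the other coordinates, and let $\by$ be its sketch. Then $\E\norm{\by}^2\le1$ and $\E\norm{\by}_4^4\le\tau^2+3/q\le2\tau^2$. So with probability at least $0.98$ we have $\norm{\by}\le10$ and $\norm{\by}_\infty\le4\sqrt\tau$. Apply $\norm{\cdot}_{p'}\le\norm{\cdot}^{2/p'}\norm{\cdot}_\infty^{1-2/p'}$ to $\bu'$ and $\by$. The error is at most $\norm{\bu'}_{p'}+\norm{\by}_{p'}\le11\tau^{1/2-1/p'}$, and we choose $\tau$ to make this $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

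\begin{proof}
Each step uses fresh randomness. We analyze it conditionally on the earlier steps, assuming that they succeeded.

\textbf{Step 1.} Let $M=\E\,\bh\bh^\top$. For $j\ge 2$, the $j$-th term of Eq.~(\ref{eq:h}) is linear in $\bz_j$, which does not appear in the earlier terms. So the cross terms have mean zero, and
\begin{equation}\label{eq:M}
\bw^\top M\bw=\sum_{j=1}^D\norm{T_j(\bw,\cdot,\dots,\cdot)}_F^2,\qquad \operatorname{tr}M=\sum_{j=1}^D\norm{T_j}_F^2\le1 .
\end{equation}
Take $n=\lceil100\cdot9^D\rho^{-4}\rceil$. By Lemma~\ref{lem:hyper}, $\E\norm{HH^\top-M}_F^2\le\E\norm{\bh}^4/n\le9^D/n$. Hence $\norm{HH^\top-M}\le\rho^2$ with probability at least $0.99$. In that case $\norm{H}^2\le2$.

Let $G=H^\top H$ and $\Pi=H(G+\rho^2I)^{-1}H^\top$. Then $0\preceq\Pi\preceq I$ and $I-\Pi=\rho^2(HH^\top+\rho^2I)^{-1}$. Since $M\preceq HH^\top+\rho^2I$,
\[
(I-\Pi)M(I-\Pi)\preceq\rho^4(HH^\top+\rho^2I)^{-1}\preceq\rho^2I .
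\]
Let $\norm{\bv}\le1$. By Eq.~(\ref{eq:M}), $\norm{T_j(\bv-\Pi\bv,\cdot,\dots,\cdot)}_F\le\rho$ for every $j$. Replace $\bv$ by $\Pi\bv$ in one argument of $T_j$ at a time. By symmetry, each replacement changes the value by at most $\rho$. Therefore
\begin{equation}\label{eq:proj}
|P(\bv)-P(\Pi\bv)|\le D^2\rho\le4^D\rho .
\end{equation}

\textbf{Step 2.} Let $\hat G$ be the average of $(H^\top\bz)(H^\top\bz)^\top$ over $n'=\lceil5000n^2\rho^{-10}\rceil$ standard Gaussian vectors $\bz$. With exact answers,
\[
\E\norm{\hat G-G}_F^2\le3\norm{H}_F^4/n'\le12n^2/n',
\]
so $\norm{\hat G-G}\le\rho^5/2$ with probability at least $0.99$. The entries of $\hat G$ are polynomials in the answers, and $|T_j(\bz_1,\dots,\bz_j)|\le\prod_l\norm{\bz_l}$. Thus there is a tolerance, depending only on the parameters and the vectors drawn in Steps 1 and 2, for which inexact answers add at most $\rho^5/2$. The computed $\hat G$ is still positive semidefinite. Hence $B=(\hat G+\rho^2I)^{-1}$ satisfies
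\[
\norm{B}\le\rho^{-2},\qquad\norm{B-(G+\rho^2I)^{-1}}\le\rho^{-4}\norm{\hat G-G}\le\rho,\qquad\norm{HBH^\top-\Pi}\le2\rho .
\]
Suppose that $\norm{\bv}\le1$ and $\norm{\by-H^\top\bv}\le10\rho^3$. Then $\norm{HB\by-\Pi\bv}\le10\sqrt2\rho+2\rho\le17\rho\le1$. On the ball of radius $2$, the Lipschitz constant of $P$ is at most $D2^{D-1}\le4^D$. With Eq.~(\ref{eq:proj}), we obtain
\begin{equation}\label{eq:lift}
\norm{\bv}\le1,\ \ \norm{\by-H^\top\bv}\le10\rho^3\quad\Longrightarrow\quad\norm{HB\by}\le2,\ \ |P(HB\by)-P(\bv)|\le18\cdot4^D\rho .
\end{equation}

\textbf{Step 3.} Fix a $\rho^3$-net $\Theta$ of the unit sphere of $\reals^n$, and a $\rho^3$-net $\Ycal$ of the ball of radius $2$ in $\reals^n$. Each can be chosen with at most $(5/\rho^3)^n$ points.

Take an algorithm for linear predictors with accuracy $\rho^3/4$ and $q=q(K,\rho^3/4)$. Draw its matrix $S$, with orthonormal columns, and probe the entries of $S^\top H$. For every $\theta\in\Theta$ this gives an approximation $\bw$ of $S^\top\bu$, where $\bu=H\theta/2$ has norm at most $1/\sqrt2$.

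The algorithm may be discontinuous in its observation, so we add a little noise. Let $\nu=\rho^3/(40\sqrt d)$ and $\zeta\sim\Ncal(0,\nu^2I_d)$, and choose the tolerance so that $\norm{\bw-S^\top\bu}\le\nu/100$. Give the algorithm the observation $\bw+S^\top\zeta$. Conditionally on the algorithm's own randomness, this observation is $\Ncal(\bw,\nu^2I_q)$. Its law is therefore within total variation distance $0.01$ of the law of $S^\top(\bu+\zeta)$. With probability at least $0.99$ we have $\norm{\zeta}\le\rho^3/4$, and then $\norm{\bu+\zeta}\le1$ and $|s_K(\bu+\zeta)-s_K(\bu)|\le\rho^3/4$. So for each fixed $\theta$, twice the output is within $\rho^3$ of $s_K(H\theta)$ with probability at least $0.88$.

Repeat this independently $O(n\log(1/\rho))$ times, using the same probes for all $\theta$, and let $\hat s(\theta)$ be the median. By Lemma~\ref{lem:median} and a union bound, with probability at least $0.99$,
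\[
|\hat s(\theta)-s_K(H\theta)|\le\rho^3\qquad\text{for all }\theta\in\Theta .
\]
Define
\[
\hat Y=\{\by\in\Ycal:\ \inner{\theta,\by}\le\hat s(\theta)+2\rho^3\ \text{ for all }\theta\in\Theta\}.
\]
The set $Y=H^\top K$ lies in the ball of radius $2$, and $\max_{\by\in Y}\inner{\theta,\by}=s_K(H\theta)$. So every point of $\Ycal$ within $\rho^3$ of $Y$ belongs to $\hat Y$. Conversely, let $\by\in\hat Y\setminus Y$. Since $Y$ is convex and compact,
\[
\operatorname{dist}(\by,Y)=\max_{\norm{\theta}=1}\big(\inner{\theta,\by}-s_K(H\theta)\big).
\]
The expression being maximized is $4$-Lipschitz in $\theta$, and is at most $3\rho^3$ on $\Theta$. We conclude that
\begin{equation}\label{eq:haus}
\operatorname{dist}(\by,\hat Y)\le\rho^3\ \text{ for all }\by\in Y,\qquad\operatorname{dist}(\by,Y)\le7\rho^3\ \text{ for all }\by\in\hat Y .
\end{equation}

\textbf{Step 4.} Let $\by\in\hat Y$ and $\bw=HB\by$. By Eqs.~(\ref{eq:lift}) and (\ref{eq:haus}), $\norm{\bw}\le2$. For independent standard Gaussian vectors $\bz_1,\dots,\bz_D$, put
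\[
X_\by=\sum_{j=1}^DT_j(\bz_1,\dots,\bz_j)\prod_{l=1}^j\inner{H^\top\bz_l,B\by}.
\]
The same probes determine $X_\by$ for all $\by$. Since $\inner{H^\top\bz_l,B\by}=\inner{\bz_l,\bw}$ and $\E[\inner{\bz_l,\bw}\bz_l]=\bw$, we have $\E X_\by=P(\bw)$. By H\"older's inequality and Lemma~\ref{lem:hyper},
\[
(\E X_\by^2)^{1/2}\le\sum_{j=1}^D3^{j/2}\norm{T_j}_F\cdot3^{j/4}\norm{\bw}^j\le6^D .
\]
So an average of $\lceil16\cdot36^D\rho^{-2}\rceil$ copies is within $\rho/2$ of $P(\bw)$ with probability at least $3/4$. Let $\hat P(\by)$ be the median of $O(n\log(1/\rho))$ such averages. We know in advance that $\norm{B\by}\le2\rho^{-2}$. Hence, as in Step 2, there is a tolerance independent of $P$ for which inexact answers change every $X_\by$ by at most $\rho/2$. By Lemma~\ref{lem:median}, with probability at least $0.99$ we have $|\hat P(\by)-P(HB\by)|\le\rho$ for all $\by\in\hat Y$.

\textbf{Conclusion.} All four steps succeed with probability at least $0.96$. Then, by Eq.~(\ref{eq:lift}), any $\by\in\hat Y$ and $\bv\in K$ with $\norm{\by-H^\top\bv}\le10\rho^3$ satisfy
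\[
|\hat P(\by)-P(\bv)|\le20\cdot4^D\rho=\epsilon/2 .
\]
By Eq.~(\ref{eq:haus}), every $\bv\in K$ has such a $\by$, and every $\by\in\hat Y$ has such a $\bv$. Hence $|\hat m-\max_KP|\le\epsilon/2$. Taking $\by=\by^*$ gives the second item.

Each product $H^\top\bz$ costs $nD$ probes. Step 3 uses $O(qn\log(1/\rho))$ such products. Since $4^D\le1/\rho$, the number $n$ and all the other sample sizes are bounded by an absolute power of $1/\rho$. This gives the stated count.
\end{proof}

\subsection{Additional Lemmas}

We used the following two standard facts.

\begin{lemma}\label{lem:hyper}
If each coordinate of a random vector $X$ is a polynomial of degree at most $D$ in independent standard Gaussians, then $\E\norm{X}^4\le9^D(\E\norm{X}^2)^2$.
\end{lemma}

The scalar case is Gaussian hypercontractivity \citep[Chapter 5]{janson}. The vector case follows from Minkowski's inequality, $(\E\norm{X}^4)^{1/2}\le\sum_i(\E X_i^4)^{1/2}$.

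\begin{lemma}\label{lem:median}
If each of $m$ independent random variables lies in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-m/8}$.
\end{lemma}

This is Hoeffding's inequality for the number of variables outside the interval.

\section{Proofs from Section~\ref{sec:networks}}\label{app:networks}

\subsection{Proof of Lemma~\ref{lem:tensors}}

\begin{proof}
For the first item, we show by induction that the pre-activation $F_l(\bv)$ of layer $l$ is holomorphic and $\beta^l\lambda^{l-1}$-Lipschitz on the given set. This is clear for $l=1$. Since $F_l$ is real on real inputs,
\[
\norm{\im F_l(\bv)}\le\norm{F_l(\bv)-F_l(\operatorname{Re}\bv)}\le\Lambda\norm{\im\bv}<\eta .
\]
So every coordinate of $F_l(\bv)$ lies in the strip, where the activations are holomorphic and $\lambda$-Lipschitz. This gives the claim for $l+1$. Taking a difference of two logits costs a factor $\sqrt2\le2$.

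For the second item, let $F$ be an $\reals^m$-valued function that is analytic near $0$, and let $\phi(t)=\sum_{j\ge1}\phi_jt^j$. Write $F\prec\phi$ if for each $j\ge 1$ the degree $j$ part of $F$ can be written as $A_j\bv^{\otimes j}$, for a linear map $A_j:(\reals^d)^{\otimes j}\to\reals^m$ with $\norm{A_j}\le\phi_j$. Here the tensor power carries the Frobenius norm. Clearly $F\prec\phi$ implies $WF+\bb\prec\beta\phi$ when $\norm{W}\le\beta$.

Now apply a layer of activations. Let $Q_s$ be the diagonal matrix of the Taylor coefficients $\sigma^{(s)}/s!$ of the neurons at $F(0)$. Cauchy's estimate for $\sigma'$ gives $\norm{Q_s}\le\lambda\eta^{1-s}$. Let $\Delta_s:(\reals^m)^{\otimes s}\to\reals^m$ extract the diagonal entries of a tensor. It has norm $1$, and it maps a tensor product of vectors to their coordinatewise product. So the degree $j$ part of $\sigma(F)$ is given by the linear map
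\[
\sum_{s\ge1}\ \sum_{\substack{j_1+\dots+j_s=j\\ j_1,\dots,j_s\ge1}}Q_s\,\Delta_s\,(A_{j_1}\otimes\dots\otimes A_{j_s}).
\]
Spectral norms multiply under tensor products, so $\sigma(F)\prec\lambda\phi/(1-\phi/\eta)$. In particular,
\begin{equation}\label{eq:mobius}
F\prec\frac{at}{1-bt}\quad\Longrightarrow\quad\sigma(F)\prec\frac{\lambda at}{1-(b+a/\eta)t}.
\end{equation}
Start from $\bx_0+\bv\prec t$. In every layer $a\le\Lambda$, so $N(\bx_0+\cdot)\prec\Lambda t/(1-\kappa t)$, and $f\prec2\Lambda t/(1-\kappa t)$. Since $f$ is scalar, the spectral norm of its map $A_j$ is the Frobenius norm of the corresponding tensor. Finally, $U_j$ is the symmetrization of this tensor, and symmetrization does not increase the Frobenius norm.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}

\begin{proof}
Let $\tau=\eta/\Lambda$ and $\chi(z)=\frac{2\tau}{\pi}\log\frac{1+z}{1-z}$. This function maps the unit disc onto the strip $|\im t|<\tau$, vanishes at $0$, and has non-negative Taylor coefficients. Also $\chi(z_0)=1$ for $z_0=\tanh(\pi/(4\tau))<1$. Put $z_1=(1+z_0)/2$.

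Fix a real $\norm{\bv}\le1$. By Lemma~\ref{lem:tensors}, $g(z)=f(\chi(z)\bv)-f(0)$ is holomorphic in the disc, and $|g|\le2\Lambda\chi(z_1)$ on $|z|=z_1$. By Cauchy's estimate, the degree $D$ Taylor polynomial of $g$, evaluated at $z_0$, differs from $g(z_0)=f(\bv)-f(0)$ by at most
\[
2\Lambda\chi(z_1)\sum_{s>D}(z_0/z_1)^s .
\]
This is at most $\epsilon$ for some $1\le D\le C\log(1/\epsilon)$. Near $0$ we have $g=\sum_{j\ge1}U_j(\bv,\dots,\bv)\chi^j$. So the value of that Taylor polynomial is $\sum_{j\le D}a_jU_j(\bv,\dots,\bv)$, where $a_j$ is the degree $D$ Taylor polynomial of $\chi^j$ evaluated at $z_0$. Since the coefficients are non-negative, $0\le a_j\le\chi(z_0)^j=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Rescale the input, replacing $K$ by $K/R$ and $\beta$ by $R\beta$. Since $q(K/R,\gamma)\le q(K,\gamma)$, we may assume $R=1$. Let $\epsilon'=\epsilon/8$, and apply Lemma~\ref{lem:approx} with accuracy $\epsilon'$. Put $Z=\sum_{j\le D}2\Lambda\kappa^{j-1}$ and $T_j=a_jU_j/Z$. By Lemma~\ref{lem:tensors}, these forms define a polynomial $P$ as in Eq.~(\ref{eq:poly}), and
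\[
|f(\bv)-f(0)-ZP(\bv)|\le\epsilon'\qquad\text{for all }\bv\in K .
\]

We implement a probe by the finite difference
\begin{equation}\label{eq:fd}
\frac1{j!\,t^j}\sum_{J\subseteq[j]}(-1)^{j-|J|}f\Big(t\sum_{l\in J}\bz_l\Big).
\end{equation}
Expand $f$ in its Taylor series. The terms of degree less than $j$ cancel, and the term of degree $j$ gives $U_j(\bz_1,\dots,\bz_j)$. For small $t$, Lemma~\ref{lem:tensors} bounds the remainder by
\[
2^jt^{-j}\sum_{s>j}2\Lambda\kappa^{s-1}\Big(t\sum_l\norm{\bz_l}\Big)^s=O(t),
\]
uniformly over admissible networks and classes. So any tolerance is met by $2^j$ forward passes, at points that depend on neither the network nor the class. One more pass, at $\bx_0$, gives $c$ and $f(0)$.

Run Algorithm~\ref{alg:salt} with accuracy $\epsilon'/Z$. With probability at least $0.9$, the number $f(0)+Z\hat m$ is within $2\epsilon'$ of $m_i$. A forward pass returns all the logits, so the same passes serve every class. Repeat the whole procedure $O(\log(k/\delta))$ times, and take the median for each class. By Lemma~\ref{lem:median} and a union bound, all the estimates have error at most $2\epsilon'$ with probability at least $1-\delta$. Since $D\le C\log(1/\epsilon)$, the parameter $\rho=\epsilon'/(40\cdot4^DZ)$ is at least $\epsilon^{C}$ for a larger $C$. Theorem~\ref{thm:poly} now gives Eq.~(\ref{eq:cost}).

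Finally, suppose that the activations are entire, as in the statement. In Eq.~(\ref{eq:mobius}) we may then use a different strip in each layer. Choose $\eta=2La$, where $a$ is the current parameter. Each layer increases $b$ by $1/(2L)$, so $\norm{U_j}_F\le C'2^{-j}$ for some $C'\ge 1$. Since $f$ is entire, its Taylor series converges to it everywhere. We may thus take $a_j=1$, $Z=C'$ and $D=\lceil\log_2(C'/\epsilon')\rceil$. Then $\rho\ge\epsilon^3/C'$ for a larger $C'$, and the improved bound follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:attack} and Corollary~\ref{cor:lp}}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Keep the notation of the last proof, and run its algorithm with failure probability $\delta/2$. On success, the class $i^*$ with the largest estimate has $m_{i^*}\ge\max_im_i-4\epsilon'$.

Run Algorithm~\ref{alg:salt} afresh for $i^*$, obtaining $\by^*$. The finite difference in Eq.~(\ref{eq:fd}), applied to $\nabla f$ with the $j-1$ directions $\bz_2,\dots,\bz_j$, converges uniformly to $jU_j(\cdot,\bz_2,\dots,\bz_j)$ by the same expansion. So $n2^D$ backward passes give an explicit matrix $\tilde H$ with $\norm{\tilde H-H}\le\rho^3$. Choose $\bv\in K$ that minimizes $\norm{\tilde H^\top\bv-\by^*}$ up to an additive $\rho^3$. This is a convex problem and needs no passes. If the run succeeds, the minimum is at most $8\rho^3$, and hence $\norm{H^\top\bv-\by^*}\le10\rho^3$. The second item of Theorem~\ref{thm:poly} then gives
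\[
f(\bv)\ge m_{i^*}-3\epsilon'\ge\max_im_i-\epsilon .
\]
Make $O(\log(1/\delta))$ such runs, evaluate each candidate by a forward pass, and return the best one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The first claim follows from Lemma~\ref{lem:linear} and $q(K,\gamma)=q(K/R,\gamma/R)$. For the second, let $m_i(t)$ be the optimal margin over $tK$, for $t\in[0,1]$. It is $2\Lambda R$-Lipschitz in $t$. Apply the first claim, with accuracy $\epsilon/2$, on a grid of $O(\Lambda R/\epsilon)$ values of $t$, and take a union bound. This gives functions $\hat m_i$ with $|\hat m_i(t)-m_i(t)|\le\epsilon$ for all $i$ and $t$. Set $\hat r_i=r\cdot\inf(\{t:\hat m_i(t)\ge0\}\cup\{1\})$. The claim follows because $m_i(t)\ge\epsilon$ implies $\hat m_i(t)\ge0$, which in turn implies $m_i(t)\ge-\epsilon$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lowerlinear}}

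\begin{proof}
Both arguments are standard. Take $\bx_0=0$, $N_k=1$ and $N_i(\bx)=\inner{\bw_i,\bx}$ for $i<k$, so that $m_i=\norm{\bw_i}-1$. We draw the rows independently as $\bw_i\sim\Ncal(0,\alpha_i^2I/d)$. Consider an algorithm with $Q<d$ queries. By linearity we may assume that its queries are orthonormal. By rotation invariance, the answers are then independent $\Ncal(0,\alpha_i^2/d)$ variables, even if the queries are adaptive.

For the first item, let $\alpha_i=1+4\epsilon$ for one uniformly chosen $i<k$, and $\alpha_i=1$ for the others. For large $d$, with probability at least $0.99$ the spectral norm is at most $3$ and $|\norm{\bw_i}-\alpha_i|\le\epsilon/2$ for all $i$. So the algorithm identifies the special class with probability at least $0.89$. Given the special class, the KL divergence of the answers from their law when all $\alpha_i=1$ is
\[
\tfrac Q2\big((1+4\epsilon)^2-1-2\ln(1+4\epsilon)\big)\le16Q\epsilon^2 .
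\]
Fano's inequality gives $16Q\epsilon^2\ge0.89\ln(k-1)-\ln2$.

For the second item, let $\alpha_1=1$, and treat the output $\bv$ as one more query. Then $\E\inner{\bw_1,\bv}^2\le(Q+1)/d$. For large $d$ we have $\norm{\bw_1}\in[\frac34,3]$ with probability at least $0.99$, and in that case success requires $\inner{\bw_1,\bv}\ge\frac12$. Markov's inequality gives $4(Q+1)/d\ge0.89$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowersmooth}}

\begin{proof}
We first build, from two neurons, a function $\psi\ge0$ with
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad\psi(t)\ge\min(t^2,|t|)-4/d,\qquad\psi(\pm1/\sqrt d)=O(1/d).
\end{equation}
For the ReLU, take $\psi(t)=2\sigma(t-d^{-1/2})+2\sigma(-t-d^{-1/2})$. In the smooth case, pick $b$ with $\sigma''(b)>0$. The function $\sigma(b+t)+\sigma(b-t)-2\sigma(b)$ is even and convex, and is asymptotic to $\sigma''(b)t^2$ at $0$. So a constant multiple of it satisfies Eq.~(\ref{eq:psi}).

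Let $\bx_0=0$. For $\bu$ uniform in $\{\pm1/\sqrt d\}^d\subset K$, define
\[
g_\bu(\bx)=\sigma(\inner{\bu,\bx}+1)-1-\frac1{\sqrt d}\sum_{i=1}^d\psi(x_i),\qquad N^\bu(\bx)=\big(\sigma(8g_\bu(\bx)-5),\ 1\big).
\]
This network has depth $3$, and its spectral norms are bounded in terms of $\sigma$ only. We have $N^\bu(0)=(0,1)$ and $g_\bu(\bu)=1-O(1/\sqrt d)$. So for large $d$ its optimal margin is at least $1$. The constant network $N^0=(0,1)$ has optimal margin $-1$. The two networks, and their gradients, agree wherever $g_\bu<\frac12$.

Fix $\bx$, let $d\ge256$, and suppose that $g_\bu(\bx)\ge\frac12$. Since $\psi\ge0$ and $\sigma$ is non-decreasing, the neuron $\sigma(\inner{\bu,\bx}+1)$ is in the range where $\sigma$ is the identity. By Eq.~(\ref{eq:psi}),
\[
\inner{\bu,\bx}\ge\frac14+\frac1{\sqrt d}\sum_{i=1}^d\min(x_i^2,|x_i|).
\]
A coordinate with $|x_i|\ge1$ contributes at least as much to the right side as to the left. Let $\bx'$ be $\bx$ with these coordinates set to zero. Then $\bx'\ne0$, and
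\[
\inner{\bu,\bx'}\ge\frac14+\frac{\norm{\bx'}^2}{\sqrt d}\ge d^{-1/4}\norm{\bx'}.
\]
By Hoeffding's inequality, this has probability at most $e^{-\sqrt d/2}$ over $\bu$.

Now fix the randomness of an algorithm with $Q$ passes, and consider the points that it queries on $N^0$. With probability at least $1-Qe^{-\sqrt d/2}$ over $\bu$, it receives the same answers on $N^\bu$, and so gives the same output. No output is within $\frac12$ of both margins. Success probability $0.9$ on every network therefore forces $Qe^{-\sqrt d/2}\ge0.8$.
\end{proof}

\end{document}
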